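\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\Ex}{\mathop{\bf E{}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The cube-root threshold in the static basket arbitrage problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given quotes on forwards and on $m$ basket straddles, we ask how large a static arbitrage must be before it can be found in polynomial time. Its size is the factor by which all bids can be divided without destroying it. The standard convexity test misses arbitrages of size $\sqrt m$. We show that the threshold exponent is $1/3$ when the straddles that can be sold pay at most a constant multiple of their bids. A deterministic algorithm returns either an arbitrage or a model that matches the quotes within a factor $m^{1/3}$, up to a logarithm. Under the randomized exponential time hypothesis, no polynomial time algorithm can tell an arbitrage-free market from one with an arbitrage of size $m^{1/3-\eps}$, even for at-the-money options on long-only baskets. For unbounded payoffs, a bounded moment of any order above two is enough to improve on the square root.

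\textbf{Keywords}: Static Arbitrage, Basket Options, Linear Programming, Hardness of Approximation.
\end{abstract}

\section{Introduction}

Let $x\in\R^n_+$ be a vector of asset prices at maturity, known to lie in a polyhedron $\Omega$, and let $f\in\Omega$ be the vector of forward prices. Suppose that $m$ basket straddles are quoted, with weights $w_i\in\R^n$, strikes $K_i$, bids $p_i^-$ and asks $p_i^+$. For $\gamma\ge1$, we study the problem
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{find} & \mbox{a probability measure $\nu$ on $\Omega$}\\
\mbox{such that} & \Ex_\nu x=f,\\
& p_i^-/\gamma\le \Ex_\nu|w_i^Tx-K_i|\le p_i^+,\quad i=1,\ldots,m.
\end{array}
\end{equation}
There is one maturity, interest rates are zero, and positions are held to expiry. For $\gamma=1$, problem (\ref{eq:problem}) asks for a model that reproduces the quotes. By put-call parity it covers exact quotes on calls and puts. For large $\gamma$, the obstruction to solving it is an arbitrage so gross that it survives when every bid is divided by $\gamma$.

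The exact problem is NP-hard \cite{BP02}. D'Aspremont \cite{dA03} approached it through a hierarchy of semidefinite programs, built on the semigroup generated by the straddle payoffs. His motivation was that flagrant arbitrages should be cheap to detect, and that only fine ones should be expensive. This leaves open how flagrant an arbitrage has to be, for that hierarchy or for any other efficient method.

We answer this question for markets of bounded leverage. The leverage $\kappa$ is the largest ratio of payoff to bid among the straddles with a positive bid. Straddles that can only be bought are unrestricted. If $\Omega$ is bounded and defined by $h$ inequalities, we find in polynomial time either an arbitrage or a solution of (\ref{eq:problem}) with
\[
\gamma=O\big((\kappa\, m\log(m+h))^{1/3}\big)
\]
(Theorem \ref{th:compact}). If $\Omega$ is unbounded, a bound on moments of order $q>2$ can take the place of the leverage, and the exponent becomes $(q-1)/(3q-4)$ (Theorem \ref{th:unbounded}). In the other direction, under the randomized exponential time hypothesis, arbitrages of size $m^{1/3-\eps}$ cannot be detected in polynomial time (Theorem \ref{th:hard}). This holds for $\kappa=1$, and it also holds in the original setting of \cite{dA03}, with exact prices and $\Omega=\R^n_+$.

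The two bounds match for constant leverage. Without any condition on leverage or moments, we only locate the exponent between $1/3$ and $1/2$. Our hard markets also have many more assets than options, so the lower bound concerns the dependence on $m$ and not the dependence on $n$.

The algorithm tests whether a hedge dominates a book of straddles. If random signs do not expose a failure of the hedge, linear programming duality writes the baskets as mixtures of a few short vectors. We clip these vectors and use them as a second round of tests. For the lower bound, we encode a satisfying assignment in $k$ groups of about $k^2$ straddles each. If the formula is unsatisfiable, an explicit static hedge shows that only a few groups' worth of payoff can be earned in any scenario. The assignment is secret-shared, so that the forward prices do not reveal it.

Closed-form bounds are known for special sets of quotes \cite{HLW05,dAEG06}. For general quotes, the available methods are the convexity test of \cite{dAEG06}, moment hierarchies \cite{dA03,HK23}, and cutting plane methods based on integer programming \cite{NPX23}. We know of no earlier hardness result for arbitrage detection beyond that of the exact problem. The underlying geometric task is to maximize an $\ell_1$ norm over a convex set in dimension $m$. There the best known ratio is $\sqrt{m/\log m}$, which is optimal when the set is given by an oracle \cite{KN08}; see \cite{ERRS26} for the related containment problem for zonotopes. Related norm problems are hard to approximate within almost polynomial factors \cite{BGG23,Bh26}. Short lists of test directions were recently used to approximate hypercontractive norms \cite{GMU25,HT26}, and our second round of tests is in the same spirit. Other borrowed ideas are credited where they appear.

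Section \ref{s:alg} defines the market and gives the algorithm, first for compact and then for unbounded supports. Section \ref{s:hard} constructs the markets in which gross arbitrage cannot be detected.

\section{Arbitrage in polynomial time}\label{s:alg}

\subsection{Market structure}

All data are rational, and running times are measured in their bit size. The set $\Omega=\{x:Gx\le g_0\}\subset\R^n_+$ is defined by $h$ inequalities. We write $\ell_i(x)=w_i^Tx-K_i$ and $e_i=|\ell_i|$, and assume $0\le p_i^-\le p_i^+$. The set $J=\{j:p_j^->0\}$ of straddles that can be sold is assumed nonempty, and we put $z_j=\ell_j/p_j^-$ for $j\in J$. A solution of (\ref{eq:problem}) is a \emph{$\gamma$-calibrated model}, or a \emph{calibrated model} if $\gamma=1$.

A \emph{hedge} consists of cash, forwards and long positions in straddles. Its payoff and cost are
\[
F(x)=\alpha_0+\alpha^T(x-f)+\sum_{i=1}^m\beta_ie_i(x),\qquad c(F)=\alpha_0+\beta^Tp^+,\qquad\beta\ge0.
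\]
A \emph{book} is a probability vector $\pi$ on $J$. It stands for the payoff $\sum_j\pi_j|z_j|$, whose sale brings in one unit of cash.

\begin{definition}
A $\gamma$-arbitrage is a hedge $F$ and a book $\pi$ such that $F\ge\sum_j\pi_j|z_j|$ on $\Omega$ and $c(F)<1/\gamma$. An arbitrage is a $1$-arbitrage.
\end{definition}

Taking expectations shows that a $\gamma$-arbitrage excludes a $\gamma$-calibrated model. When $\Omega$ is bounded, the \emph{leverage} is
\[
\kappa=\max\Big\{1,\ \max_{j\in J}\max_{x\in\Omega}|z_j(x)|\Big\}.
\]
It can be computed by linear programming.

\subsection{Random signs and the convexity test}

We use two standard facts. If $\epsilon$ is a uniform sign vector, Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\|v\|_2/\sqrt3\le\Ex|\epsilon^Tv|\le\|v\|_2 .
\end{equation}
Let $\Phi$ be a matrix of independent uniform signs with $d$ rows, and let $\bar\phi$ be the average of its rows. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT91} give, for every bounded set $T$,
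\begin{equation}\label{eq:sym}
\Ex\sup_{v\in T}\Big|\tfrac1d\|\Phi v\|_1-\Ex|\epsilon^Tv|\Big|\le4\Ex\sup_{v\in T}|\bar\phi^Tv|.
\end{equation}

The test of \cite{dAEG06} looks for a call price function $C(w,K)$ that agrees with the quotes, is convex, positively homogeneous and nondecreasing in $w$, and has slope in $[-1,0]$ with respect to $K$. It can miss an arbitrage of size $\sqrt m$, even when $\kappa=1$.

To see this, apply (\ref{eq:khin}) and (\ref{eq:sym}) to the unit ball of $\R^n$ with $d=200n$. This gives a sign matrix with $\frac1d\|\Phi v\|_1\ge\frac14\|v\|_2$ for all $v$. Let $\Omega=[0,2]^n$ and $f=\mathbf 1$. Quote each $|x_j-1|$ at $1$, and each entry of $|\Phi(x-f)|$ with bid $0$ and ask $1$. The test is passed by
\[
C(w,K)=\tfrac12\big(w^Tf-K+\max\{\|w\|_\infty,|w^Tf-K|\}\big).
\]
However, the book $\frac1n\|x-f\|_1$ is dominated by $\frac{4}{d\sqrt n}\|\Phi(x-f)\|_1$, which costs $4/\sqrt n$, while $m=201n$.

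\subsection{Testing a hedge}

Let $\mathcal C=\{\xi:s_i(\xi)\ge0,\ i=1,\ldots,M\}$ be a cone defined by $M\ge2$ linear forms. In the next two results, $F$ and $z_j$, $j\in I$, are arbitrary linear forms in $\xi$, with $|I|\le r$. Fix weights $\sigma_j\ge1/(4r)$ with $\sum_{j\in I}\sigma_j\le1$, and write
\[
\langle u,v\rangle=\sum_{j\in I}\sigma_ju_jv_j,\qquad\|v\|_{q,\sigma}=\Big(\sum_{j\in I}\sigma_j|v_j|^q\Big)^{1/q},\qquad\|v\|_{\infty,\sigma}=\max_{j\in I}|v_j|.
\]
A \emph{violation} is a point $\xi\in\mathcal C$ with $\|z(\xi)\|_{1,\sigma}>F(\xi)$. Set
\[
g=\lceil\log_2M\rceil,\qquad L=2\lceil\sqrt{2g}\,\rceil,\qquad\rho^2=8rL^2=O(r\log M).
\]
The first lemma looks for a linear certificate of containment, as in \cite{ST19}. If there is none, it rounds the dual solution in the manner of \cite{NRT99}.

\begin{lemma}\label{l:decomp}
In deterministic polynomial time, one can find either a violation, or numbers $\lambda_i\ge0$ and vectors $v_i\in\R^I$ with $\|v_i\|_{2,\sigma}\le\rho$ such that, for all $\xi$,
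\begin{equation}\label{eq:decomp}
F(\xi)=\sum_{i=1}^M\lambda_is_i(\xi),\qquad z(\xi)=\sum_{i=1}^M\lambda_is_i(\xi)\,v_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of $v\in\R^I$ for which some $u\in\R^I$ satisfies $\sum_ju_j\le1$ and $u_j\ge2cv_j-c^2$ for all $j$ and all multiples $c$ of $1/r$ in $[-1,1]$. Taking $u_j=v_j^2$ shows that $\mathcal B$ contains the Euclidean unit ball. If $v\in\mathcal B$, the values $c=0,\pm1$ give $|v_j|\le1$. The value of $c$ nearest to $v_j$ then gives $u_j\ge v_j^2-1/(4r^2)$. Hence $\sum_jv_j^2\le2$ on $\mathcal B$.

Consider the linear program
\[
\lambda_i\ge0,\qquad V_i\in\lambda_i\mathcal B,\qquad\sum_i\lambda_is_i=F,\qquad\sum_iV_{ij}s_i=\sigma_jz_j/L\quad(j\in I).
\]
If it is feasible, put $v_{ij}=LV_{ij}/(\lambda_i\sigma_j)$, with $v_i=0$ when $\lambda_i=0$. Then (\ref{eq:decomp}) holds and $\|v_i\|_{2,\sigma}^2\le4r\cdot2L^2=\rho^2$.

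If it is infeasible, Farkas' lemma provides points $\xi_0$ and $\xi_j$, $j\in I$, such that
\[
\sum_jv_js_i(\xi_j)\le s_i(\xi_0)\quad\mbox{for all $i$ and all $v\in\mathcal B$},\qquad\sum_j\sigma_jz_j(\xi_j)>LF(\xi_0).
\]
In particular $\xi_0\in\mathcal C$ and $\sum_js_i(\xi_j)^2\le s_i(\xi_0)^2$. If $F(\xi_0)<0$, then $\xi_0$ is a violation, so assume $F(\xi_0)\ge0$. For uniform signs $\epsilon_j$, define
\[
\eta=\sum_j\epsilon_j\xi_j,\qquad X_i=\frac{s_i(\eta)}{s_i(\xi_0)},\qquad\theta=\frac L2\Big(1+\sum_i(2X_i/L)^{2g}\Big).
\]
Here $X_i=0$ if $s_i(\xi_0)=0$, in which case $s_i(\eta)=0$ as well. We have $\theta\ge|X_i|$ for every $i$, so both points $\xi_\pm=\theta\xi_0\pm\eta$ lie in $\mathcal C$. Comparison with Gaussian moments gives $\Ex X_i^{2g}\le1\cdot3\cdots(2g-1)\le g^g$. Therefore $\Ex\theta\le\frac L2(1+M2^{-g})\le L$, and
\[
\Psi(\epsilon)=\sum_j\epsilon_j\sigma_jz_j(\eta)-\theta F(\xi_0)
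\]
has positive mean.

The conditional expectations of $\Psi$, given some of the signs, can be computed exactly in polynomial time. Indeed, the first $2g$ moments of a sum of independent terms follow from the binomial formula, one term at a time. Fixing the signs in turn, we find $\epsilon$ with $\Psi(\epsilon)>0$. Then
\[
\|z(\xi_+)\|_{1,\sigma}+\|z(\xi_-)\|_{1,\sigma}\ge2\|z(\eta)\|_{1,\sigma}>2\theta F(\xi_0)=F(\xi_+)+F(\xi_-),
\]
so one of $\xi_\pm$ is a violation.
\end{proof}

The decomposition (\ref{eq:decomp}) already gives $\|z\|_{1,\sigma}\le\rho F$ on $\mathcal C$, which is the square root bound. To improve on it, we use the vectors $v_i$ as tests. Fix a rational $q>2$ or $q=\infty$. For rational $\kappa\ge1$, let $\Gamma$ be the least integer with
\begin{equation}\label{eq:Gamma}
\Gamma^{3-4/q}\ge\kappa\,\rho^{2-2/q}.
\end{equation}

\begin{proposition}\label{p:test}
In deterministic polynomial time, one can either find a violation or certify that
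\begin{equation}\label{eq:cert}
\|z(\xi)\|_{1,\sigma}\le3\Gamma F(\xi)+\frac{\|z(\xi)\|_{q,\sigma}}{8\kappa}\qquad\mbox{for all }\xi\in\mathcal C.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{l:decomp} we may assume that (\ref{eq:decomp}) holds. Write $v_i=v_i'+v_i''$, where $v_i'$ is obtained by clipping each entry of $v_i$ to $[-\Gamma^2,\Gamma^2]$. For each $i$, check by linear programming whether
\begin{equation}\label{eq:check}
\langle v_i',z(\xi)\rangle\le\Gamma^2F(\xi)\qquad\mbox{for all }\xi\in\mathcal C.
\end{equation}
Any point at which this fails is a violation, since $\langle v_i',z\rangle\le\Gamma^2\|z\|_{1,\sigma}$.

Suppose that all the checks succeed. Let $q'=q/(q-1)\in[1,2)$. An entry $v_{ij}''$ is nonzero only if $|v_{ij}|>\Gamma^2$, so $|v_{ij}''|^{q'}\le\Gamma^{2(q'-2)}v_{ij}^2$. By (\ref{eq:Gamma}),
\[
\|v_i''\|_{q',\sigma}\le\rho^{2-2/q}\,\Gamma^{-2+4/q}\le\Gamma/\kappa .
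\]
On $\mathcal C$, the numbers $\lambda_is_i$ are nonnegative and add up to $F$. So (\ref{eq:decomp}), (\ref{eq:check}) and H\"older's inequality give
\[
\|z\|_{1,\sigma}^2\le\langle z,z\rangle=\sum_i\lambda_is_i\,\langle v_i,z\rangle\le\Gamma^2F^2+\frac{\Gamma}{\kappa}F\,\|z\|_{q,\sigma}.
\]
Take square roots and use $\sqrt{ab}\le2a+b/8$, with $a=\Gamma F$ and $b=\|z\|_{q,\sigma}/\kappa$.
\end{proof}

We now return to the market. Introduce a variable $x_0$ for cash, and make the payoffs homogeneous by writing $\ell_i=w_i^Tx-K_ix_0$. Take
\[
\mathcal C=\{(x_0,x,y):x_0\ge0,\ Gx\le x_0g_0,\ y_i\ge\pm\ell_i,\ i=1,\ldots,m\},
\]
so that $M=h+2m+1$. A hedge becomes the linear form $\alpha_0x_0+\alpha^T(x-x_0f)+\beta^Ty$.

The hyperplanes $\ell_i=0$ cut the polytope $\{(x_0,x):x_0\ge0,\ Gx\le x_0g_0,\ x_0+\mathbf 1^Tx=1\}$ into cells, on each of which all payoffs are linear. Let $\mathcal X$ be the set of vertices of these cells. They have polynomial bit size. A hedge dominates a book on $\Omega$ exactly when it does so, in homogeneous form and with $y=|\ell|$, at every point of $\mathcal X$. For $\mathcal X'\subset\mathcal X$, let $\mathcal Q(\mathcal X')$ be the polyhedron of pairs $(F,\pi)$ such that $c(F)\le1/\gamma$ and $F$ dominates the book $\pi$ on $\mathcal X'$.

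\begin{proposition}\label{p:cut}
Let $r=m$ and $\gamma=12\Gamma$. In deterministic polynomial time, one can find either
\begin{enumerate}
\item[(i)] a set $\mathcal X'\subset\mathcal X$ for which $\mathcal Q(\mathcal X')$ is empty, or
\item[(ii)] a hedge $F$ with $c(F)\le1/\gamma$, and positive weights $\sigma$ on a subset of $J$ with total mass in $[1/2,1]$, such that (\ref{eq:cert}) holds.
\end{enumerate}
A randomized algorithm achieves the same in expected polynomial time with $r=O(n\log2n)$.
\end{proposition}

\begin{proof}
Run the ellipsoid method for the nonemptiness of $\mathcal Q(\mathcal X)$ \cite[Theorem 6.4.1]{GLS88}. The constraints on $\beta$, $\pi$ and $c(F)$ are checked directly. If a query $(F,\pi)$ satisfies them, let $\sigma$ consist of those $\pi_j$ that are at least $1/(4r)$, and apply Proposition \ref{p:test}. If it certifies (\ref{eq:cert}), stop with outcome (ii).

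Otherwise we have a violation. It remains one after $y$ is lowered to $|\ell|$, since $\beta\ge0$, and at that point $F<\sum_j\pi_j|z_j|$. Rescale the point and solve a linear program over a cell containing it. This yields a vertex in $\mathcal X$ at which the same strict inequality holds. Return the corresponding constraint.

Suppose that outcome (ii) never occurs, and let $\mathcal X'$ be the set of returned vertices. The run is also a valid run for $\mathcal Q(\mathcal X')$, and it rejects every candidate point. It therefore ends in polynomial time with the conclusion that $\mathcal Q(\mathcal X')$ is empty.

For the last claim we use Lewis weight sampling \cite{CP15}. Given a matrix $A$ with $d$ columns, it draws in polynomial time weights $\tau_j\ge0$, of which $O(d\log d)$ are nonzero, such that with probability at least $1/2$,
\[
\tfrac34\|Av\|_1\le\sum_j\tau_j|(Av)_j|\le\|Av\|_1\qquad\mbox{for all }v.
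\]
Apply this to the linear forms $(x_0,x,t)\mapsto\pi_j(z_j+t)$, so that $d=n+2$. On success, the weights $\tilde\pi_j=\tau_j\pi_j$ have total mass in $[3/4,1]$ and satisfy $\sum_j\tilde\pi_j|z_j|\le\sum_j\pi_j|z_j|$. Form $\sigma$ from $\tilde\pi$ as before, with $r$ the bound on the size of its support. Draw again if the mass of $\tilde\pi$ is out of range, or if the violation found does not satisfy $F<\sum_j\pi_j|z_j|$.
\end{proof}

\subsection{The compact case}

\begin{theorem}\label{th:compact}
Suppose that $\Omega$ is bounded and that the market has leverage $\kappa$. A deterministic polynomial time algorithm returns either an arbitrage or a finitely supported $\gamma$-calibrated model, where
\[
\gamma=O\big((\kappa\,m\log(m+h))^{1/3}\big).
\]
In particular, it returns an arbitrage whenever a $\gamma$-arbitrage exists. With randomization, the factor $m$ in front of the logarithm can be replaced by $\min\{m,n\log2n\}$.
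\end{theorem}

\begin{proof}
Apply Proposition \ref{p:cut} with $q=\infty$, so that $\Gamma=\lceil(\kappa\rho^2)^{1/3}\rceil$.

In case (ii), we have $\|z\|_{\infty,\sigma}\le\kappa$ on $\Omega$. Hence $\sum_j\sigma_j|z_j|$ is dominated by the hedge $3\Gamma F+1/8$, which costs at most $3/8$. Dividing by $\sum_j\sigma_j\ge1/2$ gives an arbitrage.

In case (i), every point of $\mathcal X'$ has $x_0>0$, because $\Omega$ is bounded. These points therefore correspond to scenarios in $\Omega$. Consider the linear program that minimizes $c(F)$ over all pairs $(F,\pi)$ for which $F$ dominates the book in these scenarios. It is feasible, and its value exceeds $1/\gamma$. Its dual maximizes $t$ over probability measures $\nu$ on the scenarios, subject to
\[
{\Ex}_\nu x=f,\qquad{\Ex}_\nu e_i\le p_i^+\quad(i=1,\ldots,m),\qquad{\Ex}_\nu|z_j|\ge t\quad(j\in J).
\]
An optimal dual solution is a $\gamma$-calibrated model.
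\end{proof}

The exponent of this bound is below $1/2$ for all leverages up to $m^{1/2-\eps}$. If Lemma \ref{l:decomp} is used in place of Proposition \ref{p:test}, the same proof gives $\gamma=O(\sqrt{m\log(m+h)})$ for arbitrary leverage.

\subsection{The unbounded case}

When $\Omega$ is unbounded, the leverage is usually infinite. The condition can then be placed on the model.

\begin{theorem}\label{th:unbounded}
Fix a rational $q>2$. There is a deterministic polynomial time test which, given a market and a number $\kappa\ge1$,
\begin{enumerate}
\item[(i)] accepts if there is a calibrated model $\nu$ with $\Ex_\nu e_j^q\le(\kappa p_j^-)^q$ for all $j\in J$,
\item[(ii)] rejects if there is a $\gamma$-arbitrage, where
\[
\gamma=O\Big(\kappa^{\frac q{3q-4}}\,\big(m\log(m+h)\big)^{\frac{q-1}{3q-4}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition \ref{p:cut}, accepting in its first case and rejecting in its second. The bound on $\gamma=12\Gamma$ follows from (\ref{eq:Gamma}). A $\gamma$-arbitrage belongs to every $\mathcal Q(\mathcal X')$, so its existence forces rejection.

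Now let $\nu$ be as in (i), and suppose that the test rejects. We have $\Ex_\nu F\le c(F)\le1/\gamma$ and $\Ex_\nu|z_j|\ge1$. Jensen's inequality gives $\Ex_\nu\|z\|_{q,\sigma}\le\kappa$. Taking expectations in (\ref{eq:cert}) then yields $1/2\le1/4+1/8$, which is false.
\end{proof}

The exponent $(q-1)/(3q-4)$ is below $1/2$ for every $q>2$, and it tends to $1/3$ as $q\to\infty$.

\section{Undetectable arbitrage}\label{s:hard}

We now show that the exponent $1/3$ cannot be lowered. We assume the randomized exponential time hypothesis (rETH). By the sparsification lemma \cite{IPZ01}, it implies that no randomized algorithm with bounded error decides 3-SAT with $N$ clauses in time $2^{o(N)}$.

\begin{theorem}\label{th:hard}
Assume rETH and let $0<\eps<1/3$. No randomized polynomial time algorithm can distinguish markets that have a calibrated model from markets that have an $m^{1/3-\eps}$-arbitrage. This remains true under all of the following restrictions.
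\begin{enumerate}
\item[(i)] Prices are exact, weights lie in $\{0,1,2\}$, and every straddle is at the money.
\item[(ii)] The logarithm of the input size is at most $m^\eps$.
\item[(iii)] In the first case, there is a calibrated model under which every straddle pays exactly its price almost surely.
\item[(iv)] The support is $\Omega=\R^n_+$. Alternatively, it is a product of simplices and $\kappa=1$.
\end{enumerate}
\end{theorem}

Since $\eps$ is arbitrary, (ii) also excludes every ratio of the form $m^{1/3-\delta}(\log\mbox{size})^{O(1)}$ with $\delta>0$. An at-the-money straddle is worth twice the call, so the theorem applies to basket calls as well.

Fix a 3-CNF formula with $N$ clauses, $N$ large, and set
\[
k=N^{\lceil2/\eps\rceil},\qquad d=Nk^2,\qquad\Sigma=\{0,\ldots,k^4-1\}.
\]
We build a market of size $2^{O(N^{2/3}\log N)}$. Reductions of subexponential size are a common source of nearly optimal ratios; see for instance \cite{DM18}.

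\subsection{Sharing an assignment}

The forward prices must be written down without knowledge of a satisfying assignment. We arrange this by secret sharing, following the zero-knowledge proofs of \cite{IKOS07,GMO16}. Witnesses with simulatable marginals were used for a similar purpose in \cite{BG22}.

Clause $j$ is satisfied by $\omega$ exactly when $P_j(\omega)=0$, where $P_j$ is a product of three affine functions over $\mathbf F_2$. Substitute $\omega=\omega^1+\omega^2+\omega^3+\omega^4$ and expand. Each monomial omits at least one of the four shares. So $P_j=\sum_{s=1}^4P_j^s$, where $P_j^s$ does not involve $\omega^s$. Introduce Boolean variables $r_j^s$ and $t_j^s$, with $r_j^5=r_j^1$, and the equations
\[
\begin{array}{ll}
(j,s):&t_j^s=P_j^s+r_j^s+r_j^{s+1},\qquad s=1,\ldots,4,\\[2pt]
(j,0):&t_j^1+t_j^2+t_j^3+t_j^4=0.
\end{array}
\]
Split the clauses into $\lceil N^{1/3}\rceil$ groups of size $O(N^{2/3})$. For each group and each $s\in\{0,\ldots,4\}$, create a \emph{party} that holds the equations $(j,s)$ for $j$ in that group. There are $R=5\lceil N^{1/3}\rceil$ parties, and the equations of each involve at most $A=O(N^{2/3})$ variables. In addition, each pair of distinct parties shares a \emph{pad}, which is an unconstrained variable with values in $\Sigma$.

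A \emph{view} of party $u$ assigns values to its $R-1$ pads and to the variables of its equations, so as to satisfy these equations. Let $\mathcal V_u$ be the set of its views, and let $W=\{0,1\}^A\times\Sigma$. For $c\in\mathcal V_u$ and $v\ne u$, the \emph{message} $c_{uv}\in W$ lists the values of the Boolean variables common to $u$ and $v$, in a fixed order and completed with zeros, followed by the value of their pad. A family of views, one for each party, is \emph{consistent} if the two messages of every pair are equal.

\begin{lemma}\label{l:share}
If the formula is unsatisfiable, there is no consistent family. If it is satisfiable, there is a random consistent family in which the view of each party $u$ is uniform on $\mathcal V_u$, and the pads are uniform, mutually independent and independent of the Boolean variables.
\end{lemma}

\begin{proof}
A consistent family defines a solution of all the equations. Adding the five equations of clause $j$ gives $P_j(\omega)=0$.

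Conversely, split a satisfying assignment into four uniformly random shares. Choose the $r_j^s$ and the pads uniformly and independently, and define $t_j^s$ by equation $(j,s)$. Any three shares are independent and uniform. So a party with $s\ge1$ sees uniform values of its free variables, and these determine its $t_j^s$. Given the shares, the vectors $(r_j^s+r_j^{s+1})_{s}$ are independent and uniform among vectors of even weight. The same then holds for the vectors $(t_j^s)_s$, since $\sum_sP_j^s=0$. This settles the parties with $s=0$.
\end{proof}

\subsection{Hashing}

For $b=1,\ldots,k$, define $H_b:W\to\Sigma$ by choosing the maps $H_b(x,\cdot)$, for $x\in\{0,1\}^A$, as independent uniform permutations of $\Sigma$. We need a form of lossless expansion \cite{CRVW02}.

\begin{lemma}\label{l:hash}
With probability $1-o(1)$, every nonempty $T\subset W$ with $|T|\le k^2$ has an element $w$ such that $H_b(w)\in H_b(T\setminus\{w\})$ for at most $N$ values of $b$.
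\end{lemma}

\begin{proof}
Fix $T$ of size $\tau$, and reveal the $k\tau$ values $H_b(w)$ one at a time. Call a value a repeat if it has already appeared for the same $b$. Given the past, this has probability at most $k^2/(k^4-k^2)\le2/k^2$. If $T$ has no element of the required kind, there are at least $j=\lceil N\tau/2\rceil$ repeats. The probability of this is at most $\binom{k\tau}{j}(2/k^2)^j\le2^{-j}$. Since $\log|W|=o(N)$, we have $\sum_{\tau\ge1}|W|^\tau2^{-N\tau/2}=o(1)$.
\end{proof}

Let $\mathcal A$ be the set of arrays with one entry in $\Sigma$ for each pair of parties, so that $\log|\mathcal A|=O(N^{2/3}\log N)$. For $a\in\mathcal A$, let $\Pi_u(a)\in\mathcal A$ keep the entries at the pairs containing $u$ and set the others to zero. For $c\in\mathcal V_u$, let $H_{b,u}(c)\in\mathcal A$ have the entry $H_b(c_{uv})$ at each pair $\{u,v\}$, and zeros elsewhere.

We regard vectors as measures, and write $\varphi_*\mu$ for the image of $\mu$ under a map $\varphi$. Note that
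\begin{equation}\label{eq:merge}
\|\mu\|_2\le\|\varphi_*\mu\|_2\qquad\mbox{whenever }\mu\ge0.
\end{equation}
For $\mu_b\in\R_+^{\mathcal A}$ and $y_u\in\R_+^{\mathcal V_u}$, define
\[
\Delta_{b,u}=(\Pi_u)_*\mu_b-(H_{b,u})_*y_u,\qquad X=\sum_b\|\mu_b\|_1,\qquad Y=\sum_u\|y_u\|_1.
\]
A consistent family gives point masses $y_u$ and $\mu_b$ for which every $\Delta_{b,u}$ vanishes and $\sum_b\|\mu_b\|_2=k$. The next proposition shows that this sum is far smaller when no such family exists.

\begin{proposition}\label{p:sound}
Suppose that the formula is unsatisfiable and that the conclusion of Lemma \ref{l:hash} holds. Then, for all nonnegative $\mu_b$ and $y_u$,
\[
\sum_b\|\mu_b\|_2\le\sum_{b,u}\|\Delta_{b,u}\|_2+R^3(N+1)\,Y.
\]
\end{proposition}

\begin{proof}
Let $\zeta$ be the measure on $W$ obtained by adding, over all ordered pairs $u\ne v$, the image of $y_u$ under $c\mapsto c_{uv}$. Its mass is at most $RY$. As in compressed sensing \cite{CRT06}, sort $W$ by decreasing mass and cut it into consecutive blocks $T_0,T_1,\ldots$ of size $k^2$, the last one possibly smaller. Every atom in $T_s$ has mass at most $\zeta(T_{s-1})/k^2$. Hence
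\begin{equation}\label{eq:shell}
\sum_{s\ge1}\|\zeta 1_{T_s}\|_2\le\sum_{s\ge1}\zeta(T_{s-1})/k\le RY/k.
\end{equation}

Empty each block by repeatedly removing an element supplied by Lemma \ref{l:hash}. Call $w$ \emph{lost for $b$} if $H_b(w)=H_b(w')$ for some $w'$ of the same block that is removed later. Each $w$ is lost for at most $N$ values of $b$. Within each block, $H_b$ is injective on the elements that are not lost for $b$.

Call $w$ \emph{good for $b$} if it lies in $T_0$ and is not lost for $b$. Let $\zeta_b$ be the image under $H_b$ of the restriction of $\zeta$ to the elements that are not good for $b$. The lost elements contribute at most their mass to $\|\zeta_b\|_2$. The others are mapped injectively, block by block. So (\ref{eq:shell}) gives
\begin{equation}\label{eq:zeta}
\sum_b\|\zeta_b\|_2\le\sum_b\Big(\zeta\{w\mbox{ lost for }b\}+RY/k\Big)\le(N+1)RY.
\end{equation}

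Now fix $b$. Call a view good if all its messages are good for $b$. Let $B_u\subset\mathcal A$ be the set of arrays that are not of the form $H_{b,u}(c)$ with $c\in\mathcal V_u$ good. We claim that every $a\in\mathcal A$ satisfies $\Pi_u(a)\in B_u$ for some $u$. Otherwise, each party $u$ would have a good view $c^u$ with $H_{b,u}(c^u)=\Pi_u(a)$. The two messages of a pair would then have the same image under $H_b$. They would be equal, because $H_b$ is injective on good elements. The family $(c^u)$ would be consistent, contrary to Lemma \ref{l:share}.

By the claim and (\ref{eq:merge}),
\[
\|\mu_b\|_2\le\sum_u\big\|1_{B_u}(\Pi_u)_*\mu_b\big\|_2\le\sum_u\|\Delta_{b,u}\|_2+\sum_u\big\|1_{B_u}(H_{b,u})_*y_u\big\|_2 .
\]
Let $y_{u,v}$ be the restriction of $y_u$ to the views whose message $c_{uv}$ is not good for $b$. Only views that are not good are mapped into $B_u$. Therefore, entrywise,
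\[
1_{B_u}(H_{b,u})_*y_u\le\sum_{v\ne u}(H_{b,u})_*y_{u,v}.
\]
The marginal of $(H_{b,u})_*y_{u,v}$ at the pair $\{u,v\}$ is entrywise at most $\zeta_b$. By (\ref{eq:merge}), each term on the right thus has Euclidean norm at most $\|\zeta_b\|_2$. We obtain
\[
\|\mu_b\|_2\le\sum_u\|\Delta_{b,u}\|_2+R^2\|\zeta_b\|_2 .
\]
Sum over $b$ and apply (\ref{eq:zeta}).
\end{proof}

\subsection{The market and its static hedge}

It remains to express the Euclidean norms above with few straddles. Let $\Phi$ be a matrix of independent uniform signs, with $d$ rows and with columns indexed by $\mathcal A$. When $T$ is the $\ell_1$ unit ball, the right side of (\ref{eq:sym}) is at most $4\sqrt{2\ln(2|\mathcal A|)/d}=o(1/k)$. By Markov's inequality and (\ref{eq:khin}), with probability $1-o(1)$,
\begin{equation}\label{eq:sketch}
\frac12\|v\|_2-\frac1k\|v\|_1\le\frac1d\|\Phi v\|_1\le\|v\|_2+\frac1k\|v\|_1\qquad\mbox{for all }v\in\R^{\mathcal A}.
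\end{equation}

\begin{proof}[Proof of Theorem \ref{th:hard}]
The assets are the entries of vectors $\mu_b^+,\mu_b^-\in\R_+^{\mathcal A}$, for $b=1,\ldots,k$, and of vectors $y_u\in\R_+^{\mathcal V_u}$, one for each party. Write $\mu_b=\mu_b^++\mu_b^-$. Each entry of $\mu_b^\pm$ has forward price $1/(2|\mathcal A|)$, and each entry of $y_u$ has forward price $1/|\mathcal V_u|$. Thus $X$ and $Y$ are portfolios of assets, with forward prices $k$ and $R$. The set $\Omega$ is either the orthant or the product of the simplices $\|\mu_b\|_1=1$ and $\|y_u\|_1=1$.

We quote two families of straddles, all with strike zero:
\begin{itemize}
\item the $kd$ entries of the vectors $|\Phi(\mu_b^+-\mu_b^-)|$, each at price $1$;
\item the $kRd$ entries of the vectors $|\Phi\Delta_{b,u}|$, each at price $0$.
\end{itemize}
All weights lie in $\{-1,0,1\}$. The first family is at the money by symmetry, and it pays at most $1$ on the product of simplices. The second family is at the money too. Indeed, each $H_b(x,\cdot)$ is a permutation and the pads are unconstrained, so $\Pi_u$ and $H_{b,u}$ send the uniform measures to the same measure.

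\emph{Satisfiable formulas.} Draw the consistent family of Lemma \ref{l:share}, and an independent uniform sign. Let $a_b\in\mathcal A$ be the array whose entry at each pair is the image under $H_b$ of the message of that pair. Because of the pads, $a_b$ is uniform on $\mathcal A$. Let $y_u$ be the unit mass at the view of $u$. Let $\mu_b^+$ or $\mu_b^-$, according to the sign, be the unit mass at $a_b$, and let the other be zero. This random vector lies in $\Omega$ and has the prescribed mean. Every straddle in the first family pays $1$, and every straddle in the second pays $0$. So we have a calibrated model as in (iii), for every choice of $H_b$ and $\Phi$.

\emph{Unsatisfiable formulas.} With probability $1-o(1)$, both (\ref{eq:sketch}) and the conclusion of Lemma \ref{l:hash} hold. Take the uniform book on the first family. Since $|\mu_b^+-\mu_b^-|\le\mu_b$, the upper bound in (\ref{eq:sketch}) shows that it pays
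\[
\frac1{kd}\sum_b\|\Phi(\mu_b^+-\mu_b^-)\|_1\le\frac1k\sum_b\|\mu_b\|_2+\frac X{k^2}.
\]
The lower bound in (\ref{eq:sketch}), together with $\|\Delta_{b,u}\|_1\le\|\mu_b\|_1+\|y_u\|_1$, gives
\[
\sum_{b,u}\|\Delta_{b,u}\|_2\le\frac2d\sum_{b,u}\|\Phi\Delta_{b,u}\|_1+\frac{2R}kX+2Y.
\]
By Proposition \ref{p:sound}, the book is therefore dominated on the whole orthant by the hedge
\begin{equation}\label{eq:hedge}
F=\frac2{kd}\sum_{b,u}\|\Phi\Delta_{b,u}\|_1+\frac{2R+1}{k^2}\,X+\frac{R^3(N+1)+2}{k}\,Y.
\end{equation}
The first term is free, so $c(F)=O(R^4N/k)<N^3/k$. This is a $(k/N^3)$-arbitrage.

\emph{Long-only weights.} Let $\ell_0=X+Y-(k+R)$. Replace each $\ell_i$ by $\ell_i+\ell_0$, and quote the extra straddle $|\ell_0|$ at price $0$. The weights now lie in $\{0,1,2\}$, and all straddles are still at the money. On the product of simplices nothing has changed. On the orthant, each payoff has changed by at most $|\ell_0|$. So the hedge is repaired at no cost by adding $(2R+1)|\ell_0|$.

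\emph{Parameters.} We have $m=kd(R+1)+1$, so $k^3\le m\le N^2k^3$ and $m^\eps\ge N^6$. Hence
\[
m^{1/3-\eps}\le kN^{2/3}/N^6\le k/N^3 .
\]
The size of the market and the time needed to construct it are $2^{O(N^{2/3}\log N)}$, which gives (ii). A polynomial time algorithm distinguishing the two cases would decide the formula, with bounded error, in time $2^{o(N)}$.
\end{proof}

The construction does not depend on the asks being exactly zero. The hedge holds $O(R)$ units of the free straddles in total, so their asks can be raised to $1/k$ without affecting the argument.

We end with a consequence that makes no reference to options. It describes how far toward integrality one can push a solution of the linear relaxation of a feasible mixed binary program.

\begin{corollary}
Let $P$ be a polytope defined by $h\ge2$ inequalities, and let $z:P\to[-1,1]^m$ be a linear map that takes some value in $\{-1,1\}^m$. One can find in deterministic polynomial time a point $x\in P$ such that
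\[
\frac1m\sum_{j=1}^m|z_j(x)|\ge c\,(m\log h)^{-1/3},
\]
where $c>0$ is an absolute constant. Under rETH, the right side cannot be replaced by $m^{-1/3+\eps}$ for any $\eps>0$, even when $\log h\le m^\eps$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{p:test} to the cone over $P$, with $\sigma_j=1/m$, $q=\infty$, $\kappa=1$ and $F=x_0/(4\Gamma)$. At a point where $z\in\{-1,1\}^m$, inequality (\ref{eq:cert}) would read $1\le3/4+1/8$. So the algorithm finds a violation, and rescaling it gives the required point.

For the lower bound, let $P$ be the part of the product of simplices above on which every $\Phi\Delta_{b,u}$ vanishes. Let $z$ list the $kd=Nk^3$ entries of the vectors $\Phi(\mu_b^+-\mu_b^-)$. If the formula is satisfiable, $z$ takes a value in $\{-1,1\}^{kd}$. If not, then with probability $1-o(1)$ the hedge (\ref{eq:hedge}) bounds the average of the $|z_j|$ on $P$ by $N^3/k<(kd)^{-1/3+\eps}$. Running the algorithm and checking its output would thus decide the formula in time $2^{o(N)}$.
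\end{proof}

\end{document}
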